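# How Much GAE Error Is Unavoidable? Exact Approximation Factors for On-Policy Critic Learning in Every Path Norm

Claude

*Autonomous unpublished manuscript*

## Summary

Generalized Advantage Estimation (GAE) turns the errors of a critic into errors in the advantages. Dual Adaptive Residual Tracking (DART) proposes to repair them with a second critic. We determine how far any repair can go.

A learner sees complete on-policy episodes with returns in [0,1]. It has a finite class of critics, none of which need be correct. For every seminorm on the path of value errors, we find the best worst-case ratio between the learner's error and that of the best critic in the class. For GAE this ratio has a closed form.

## Contribution(s)

1. For every pair of path seminorms, we find the exact optimal approximation factor, and the optimal statistical coefficient up to a universal constant.

   **Context:** The upper bound allows arbitrary policy drift. The lower bounds hold for a fixed policy, with unknown dynamics and no limit on the number of states.

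2. For the squared error of undiscounted GAE(λ) over H steps, the optimal factor is 1 + (H−1)(1−λ)/(1+λ).

   **Context:** The error is measured in the norm (2), which bounds the policy gradient bias.

3. Monte Carlo regression can have factor (1−λ)²H²/4. Every rule that selects a critic by a per-episode loss of its predictions can lose a factor of order (1−λ)H in the statistical term.

   **Context:** These are worst-case statements over classes of two critics.

## Abstract

We study on-policy critic learning with a finite, possibly misspecified class $\mathcal F$ and returns in $[0,1]$. The learner's error and the approximation error are measured by arbitrary seminorms on paths. We show that the best oracle inequality is governed by two constants from martingale theory. The first, $\alpha$, is the norm of the complement of the optional projection. The second, $\beta$, is the best constant in a pair of martingale and quasimartingale inequalities. For every $\rho>0$, an online learner has cumulative squared error at most $(1+\rho)\alpha^2$ times that of the best critic, plus $145(1+1/\rho)\beta^2\log|\mathcal F|$. No learner has a factor below $\alpha^2$, or a coefficient below $\beta^2/64$, uniformly over environments. For quadratic seminorms, $\alpha$ is the largest norm of a truncation matrix. This gives the exact unavoidable amplification of GAE error.

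## 1 Introduction

The DART paper argues that GAE fails mainly because value approximation error propagates into the advantages, and that this can be corrected while keeping the critic. It pairs a bootstrapped base critic with a Monte Carlo residual critic. Its learning guarantees assume a linear class that contains the true value function, so they leave the motivating question open. When no critic is correct, how much of the advantage error is due to the training rule, and how much is unavoidable?

Mean-squared value error does not answer this question. A large error that varies slowly along the trajectory hardly changes the advantages, while a small oscillating error can ruin them. We therefore measure the whole path of errors, and we allow any seminorm on that path. Throughout, the class is finite, episodes are complete and on-policy, and returns lie in $[0,1]$.

**Characterization (C1).** Theorems 3.2 and 3.3 identify the best oracle inequality for every pair of seminorms. They assume no realizability, linearity, mixing or Bellman completeness.

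**GAE (C2).** Corollary 4.1 gives the exact approximation factor for GAE. Without discounting, it stays bounded as $H$ grows exactly when $1-\lambda=O(1/H)$. If errors are summed over a dyadic grid of $\lambda$, the factor is of order $\log^2H$ (Corollary 4.2).

**Loss minimization (C3).** Our learner tests its forecast against its residual from each other critic. Theorem 4.4 shows that scoring critics one at a time, by any loss of their predictions along the episode, cannot match it.

### 1.1 Related Work

Tsitsiklis & Van Roy (1997) bound the approximation factor of linear TD(λ). Mou et al. (2023) and Amortila et al. (2023) study optimal factors for linear classes learned from single transitions. Duan & Wainwright (2022) give minimax bounds for misspecified kernel classes learned from a trajectory. These are the closest results, and they measure value error state by state. Cheikhi & Russo (2023) analyze value differences in tabular models. Xie & Jiang (2021) use pairwise comparisons to avoid Bellman completeness. Ollivier (2018) bounds policy gradient bias by a Dirichlet norm, which is the λ = 0 antecedent of Proposition 3.1. Wei et al. (2026) study bootstrapping bias empirically across horizons and batch sizes.

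Our tools have several sources. The forecasting rule is defensive forecasting (Vovk, 2007), and its tests resemble multicalibration (Hébert-Johnson et al., 2018). Beuoy (2026) compares time-updating forecasts through a betting market. The passage from martingale inequalities to pathwise hedges follows Acciaio et al. (2013) and Beiglböck & Nutz (2014); Foster et al. (2018) use such a passage in online learning. Bousquet et al. (2019) obtain an exact approximation factor for density estimation by minimax duality. Bounds on optional projections go back to Stein (1970). Hiding information in a large state space is a standard device for lower bounds (Chen & Jiang, 2019).

## 2 Calibrated Residual Aggregation (CRA)

**Setting.** Episodes $i=1,2,\dots$ have steps $t=0,\dots,H$. We omit $i$ when possible. The return $G\in[0,1]$ is known at step $H$. The value $V_t$ is the conditional expectation of $G$ given everything observed up to step $t$.

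A *critic* is a process $f_t\in[0,1]$ computed from those observations, with $f_H=G$. It forecasts the whole return. A usual critic $v$ corresponds to the discounted reward collected so far plus $\gamma^tv(s_t)$. We take $\gamma=1$ unless stated otherwise, so $df_t:=f_{t+1}-f_t$ is the TD error. The policy may change arbitrarily, and critics may be trained on earlier episodes. A *fixed environment* is one with i.i.d. episodes.

The difference of two critics is a *path* $u\in\mathbb R^H$, always extended by $u_H=0$. Sums over $t$ run from $0$ to $H-1$. Fix seminorms $N\ne0$ and $N'$ on paths, and write $\|u\|_N=(\mathbb E N(u)^2)^{1/2}$. A learner outputs a critic $x$. It *achieves* $(A,B)\in[0,\infty)^2$ if, for every $n$ and every finite class with $|\mathcal F|\ge2$,

$$\sum_{i\le n}\|x_i-V_i\|_N^2\le A\min_{f\in\mathcal F}\sum_{i\le n}\|f_i-V_i\|_{N'}^2+B\log|\mathcal F|.\tag{1}$$

**GAE error formalization.** For $\lambda\in[0,1)$, let $L_t(u)=\sum_{r\ge t}\lambda^{r-t}du_r$. Then $L_t(x)$ is the GAE advantage (Schulman et al., 2015), and $L_t(x-V)$ is the error that the critic puts into it. Define

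$$N_\lambda(u)^2=L_0(u)^2+(1-\lambda^2)\sum_{t\ge1}L_t(u)^2.\tag{2}$$

**Two constants.** For a filtration $(\mathcal O_t)$ and a random path $e$, not necessarily adapted, the optional projection is $(\Pi e)_t=\mathbb E[e_t\mid\mathcal O_t]$. Let $\alpha=\alpha(N,N')$ be the least constant such that

$$\|e-\Pi e\|_N\le\alpha\|e\|_{N'}\tag{3}$$

for all filtrations and all square-integrable $e$. Let $\beta=\beta(N)$ be the least constant such that

$$\|M\|_N^2\le\beta^2\,\mathbb EM_{H-1}^2,\qquad \|Z\|_N^2\le\beta^2\,\mathbb E\sum_t\big|\mathbb E[dZ_t\mid\mathcal O_t]\big|\tag{4}$$

for all square-integrable martingales $(M_0,\dots,M_{H-1})$ and all adapted paths with $|Z_t|\le1$. Both constants depend only on the seminorms.

**The learner.** Each critic $f$ defines a residual $R=f-x$. It uses this residual to bet on the TD errors of $x$. A *stake rule* $s$ consists of continuous maps $s_t:[-1,1]^{t+1}\to[-\frac14,\frac14]$, applied to $(R_0,\dots,R_t)$. With $s_{-1}=0$, summation by parts gives

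$$\sum_t s_t\,dx_t=\sum_t(s_t-s_{t-1})(G-x_t).$$

Thus each bet is both a bootstrapped test and a Monte Carlo test. The learner chooses $x_t$ so that the bettors cannot gain in total.

**Algorithm 1 (CRA).** Start with weights $w_f=1$. In episode $i$, use a stake rule $s=s^{(i)}$. For $t=0,\dots,H-1$:

1. For a candidate value $z\in[0,1]$ of $x_t$ and each $f\in\mathcal F$, compute
$$m_{f,t}=\max_{r\le t}|s_r(f-x)|,\qquad b_{f,t}(z)=s_t(f-x)+4m_{f,t}^2(1-2z).$$
2. Put $w_f(z)=w_f\,(1+b_{f,t-1}(z-x_{t-1}))$, or $w_f(z)=w_f$ if $t=0$. Let $S(z)=\sum_fw_f(z)b_{f,t}(z)$.
3. If $S(0)\le0$, output $x_t=0$. Otherwise output the smallest zero of $S$, or $1$ if there is none.
4. Set $w_f\leftarrow w_f(x_t)$ and $b_{f,t}\leftarrow b_{f,t}(x_t)$.

At the end of the episode, multiply $w_f$ by $1+b_{f,H-1}(G-x_{H-1})$.

## 3 Theoretical Guarantees for General Critic Classes

### 3.1 GAE bias

Let $\psi_t$ be a square-integrable directional derivative of $\log\pi(a_t\mid s_t)$. The policy gradient in that direction is $\mathbb E\sum_t\psi_tG$, and the Fisher information is $I=\sum_t\mathbb E\psi_t^2$.

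**Proposition 3.1 (Gradient bias).** For every critic $x$,

$$\Big|\mathbb E\sum_t\psi_tL_t(x)-\mathbb E\sum_t\psi_tG\Big|\le\sqrt I\,\|x-V\|_{N_\lambda}.$$

*Proof.* See Appendix A.1. ∎

### 3.2 Guarantees under policy drift

**Theorem 3.2 (Upper bound).** Assume $\alpha<\infty$ and let $\rho>0$. There are stake rules, depending only on $N,N',\rho$, for which CRA achieves

$$A=(1+\rho)\alpha^2,\qquad B=145(1+1/\rho)\beta^2.$$

Moreover, for each $f\in\mathcal F$, with probability at least $1-\delta$ and for all $n$,

$$\sum_{i\le n}N(x_i-V_i)^2\le A\sum_{i\le n}N'(f_i-V_i)^2+B\log(|\mathcal F|/\delta).$$

*Proof.* See Appendix A.2. ∎

**Remark.** For a fixed environment and fixed critics, average the forecasting rules of the first $n$ episodes. By convexity, the resulting critic has squared error at most $A\min_f\|f-V\|_{N'}^2+B\log|\mathcal F|/n$ on a fresh episode.

### 3.3 Fixed-policy lower bounds

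**Theorem 3.3 (Lower bounds).** Suppose a learner satisfies (1) in every fixed environment. It may be randomized, observe the full state, and know $n$ and $\mathcal F$. Then

$$A\ge\alpha^2\qquad\text{and}\qquad B\ge\beta^2/64.$$

The first conclusion holds even if (1) is required only for $|\mathcal F|=2$, with $B\log|\mathcal F|$ replaced by any fixed sequence that is $o(n)$.

*Proof.* See Appendix A.3. ∎

So the infimum of the achievable factors $A$ is exactly $\alpha^2$. The reason is that an approximation error $e$ has a visible part $\Pi e$, which a consistent learner must subtract. What remains is $e-\Pi e$. It is smaller than $e$ in mean square at each step, but it can be much rougher as a path.

### 3.4 Quadratic seminorms

Let $T_k$ keep the coordinates $t<k$ of a path and set the others to zero.

**Theorem 3.4 (Truncation formula).** If $N^2$ and $N'^2$ are quadratic forms, then $\alpha$ is the least constant with

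$$N(T_ku)\le\alpha N'(u)\qquad\text{for all paths }u\text{ and all }1\le k\le H.$$

*Proof.* See Appendix A.4. ∎

For ordinary squared value error this gives $\alpha=1$, the familiar factor of least squares.

## 4 Consequences for GAE

### 4.1 The exact amplification

**Corollary 4.1.** For $N=N'=N_\lambda$, we have $1\le\beta^2\le2$ and

$$\alpha^2=1+(H-1)\,\frac{1-\lambda}{1+\lambda}.$$

With discount $\gamma\in(0,1)$, let $N=N'$ instead be the Euclidean norm of the $H$ errors of the GAE$(\gamma,\lambda)$ advantages. Then

$$\lim_{H\to\infty}\alpha^2=\frac{(1-\gamma^2\lambda)^2}{(1-\gamma^2)(1-\gamma^2\lambda^2)}.$$

*Proof.* See Appendix A.4. ∎

For $H=4096$ and $\lambda=0.95$, the undiscounted factor is $106$. No architecture or training rule guarantees less. The length-adaptive choice $\lambda=1-1/(cH)$ of Yue et al. (2025) gives $\alpha^2\le1+1/c$.

Other measures of error are amplified much less. Put $J=\lceil\log_2H\rceil$, $\lambda_j=1-2^{-j}$ and $N_{\rm all}^2=\sum_{j=0}^JN_{\lambda_j}^2$.

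**Corollary 4.2.** For $N=N'=N_{\rm all}$, we have $c\log H\le\alpha\le J+2$ and $\beta^2\le2(J+1)$, with $c>0$ universal. For $N(u)=N'(u)=\max_t|u_t|$, we have $\alpha\le3$ and $\beta\le2$.

*Proof.* See Appendix A.5. ∎

Hence, if one critic in the class is accurate at all dyadic time scales, the learner matches it up to logarithmic factors and the statistical term.

### 4.2 An explicit stake rule

The stakes of Theorem 3.2 come from a minimax theorem. For GAE, a simple rule is optimal up to constants. Let $y_0=R_0$ and $y_t=\lambda y_{t-1}+(1-\lambda)R_t$ be the eligibility trace of the residual. Set

$$s_t=\tfrac1{32}\big(y_t+\max(0,y_0,\dots,y_t)+\min(0,y_0,\dots,y_t)\big).\tag{5}$$

The first term is a TD(λ) test. The other two test the Monte Carlo residual $G-x_t$, but only at steps where the trace sets a record.

**Proposition 4.3.** For $N=N'=N_\lambda$, CRA with the rule (5) achieves $(42\alpha^2,256)$.

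*Proof.* See Appendix A.6. ∎

### 4.3 Comparison with loss minimization

A *loss minimizer* returns a critic $\hat f\in\mathcal F$ minimizing $\sum_{i\le n}\ell(f_{i,0},\dots,f_{i,H-1},G_i)$, with ties broken uniformly. Monte Carlo regression is the case $\ell=\sum_t(f_t-G)^2$. DART's residual stage has this form when it is solved exactly with Monte Carlo targets. There $\mathcal F$ is the frozen base critic plus the residual class.

**Theorem 4.4.** Let $\lambda\in[0,1)$.

(a) There are a fixed environment and a class of two critics, neither equal to $V$, for which Monte Carlo regression satisfies, for every $n\ge1$,
$$\|\hat f-V\|_{N_\lambda}^2\ge\tfrac14(1-\lambda)^2H^2\min_f\|f-V\|_{N_\lambda}^2.$$

(b) For every $n\ge64H$ and every real-valued loss $\ell$, there are a fixed environment and a class of two critics, one equal to $V$, such that on a fresh episode
$$\|\hat f-V\|_{N_\lambda}^2\ge c(1-\lambda)H/n.$$
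Here $c>0$ is universal.

*Proof.* See Appendix A.7. ∎

On the instances of part (b), the averaged CRA critic has squared error $O(1/n)$.

## 5 Limitations

The results are statistical. CRA keeps one weight per critic, its output depends on the history, and the stakes that approach the exact factor are not explicit. We do not show that the $1/\rho$ in $B$ is necessary. The lower bounds are worst-case over unknown environments with arbitrarily many states, so small or known models may allow more. They concern path error, and they do not give a lower bound on the gradient bias of a particular policy parametrization. Off-policy data and truncated rollouts are not covered.

## Appendix A: Proofs

### A.1 The GAE norm and Proposition 3.1

For a path $u$, define its trace by $y_0=u_0$ and $y_t=\lambda y_{t-1}+(1-\lambda)u_t$. Put $p_0=0$ and $p_t=u_t-y_{t-1}$ for $1\le t\le H$. Then $p_{t+1}=\lambda p_t+du_t$ and $u_t=y_t+\lambda p_t$. For $t\ge1$ we also have $y_t-y_{t-1}=(1-\lambda)p_t$. We claim that

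$$N_\lambda(u)^2=\sum_{r,t}\lambda^{|r-t|}du_r\,du_t=p_H^2+(1-\lambda^2)\sum_tp_t^2=-u_0^2-2\sum_ty_t\,du_t.\tag{6}$$

For $r\le t$, the $(r,t)$ entry of the quadratic form (2) in $du$ is $\lambda^{r+t}+\lambda^{t-r}(1-\lambda^{2r})=\lambda^{t-r}$. This is the first equality. The second is its time reversal. For the third, write the double sum as $\sum du_t^2+2\lambda\sum p_t\,du_t$, and use $\sum du_t^2=-u_0^2-2\sum u_t\,du_t$.

*Proof of Proposition 3.1.* Write $\mathbb E_t$ for conditional expectation at step $t$. The score $\psi_t$ is known at step $t+1$, and $\mathbb E_t\psi_t=0$. Since $V$ is a martingale, $\mathbb E\psi_tL_t(V)=\mathbb E\psi_tG$. So the bias is $\sum_t\mathbb E\psi_t\eta_t$, where $L_t=L_t(x-V)$ and $\eta_t=\mathbb E_{t+1}L_t-\mathbb E_tL_t$.

Let $v_t=\mathbb E(L_t-\mathbb E_tL_t)^2$ and $v_H=0$. The difference $L_t-\lambda L_{t+1}$ is known at step $t+1$, so $\mathbb E\eta_t^2=v_t-\lambda^2v_{t+1}$. Hence

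$$\sum_t\mathbb E\eta_t^2=v_0+(1-\lambda^2)\sum_{t\ge1}v_t\le\|x-V\|_{N_\lambda}^2.$$

Cauchy–Schwarz completes the proof. ∎

### A.2 Proof of Theorem 3.2

**Lemma A.1 (Hedging).** Let $x_0,\dots,x_H\in[0,1]$ and $|s_t|\le\frac14$. Put $m_t=\max_{r\le t}|s_r|$ and $b_t=s_t+4m_t^2(1-2x_t)$. Then $|b_t|\le\frac12$, and

$$\sum_t\log(1+b_t\,dx_t)\ge\sum_ts_t\,dx_t-\max_ts_t^2.$$

*Proof.* We have $|b_t|\le2m_t\le\frac12$, and $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$. Let $\phi_t=x_t(1-x_t)\in[0,\frac14]$, so that $d\phi_t=(1-2x_t)dx_t-dx_t^2$. The left side is then at least $\sum s_t\,dx_t+4\sum m_t^2\,d\phi_t$. With $m_{-1}=0$,

$$\sum_t m_t^2\,d\phi_t=\sum_t(m_t^2-m_{t-1}^2)(\phi_H-\phi_t)\ge-\tfrac14m_{H-1}^2.\qquad∎$$

For paths $R,D\in[-1,1]^H$ and a stake rule $s$, define

$$\Gamma_s(R,D)=\sum_ts_t(R)\,dD_t-2\max_ts_t(R)^2.$$

**Lemma A.2 (Visible error yields profit).** Let $(R,D)$ have any law on $[-1,1]^{2H}$. Let $\Pi$ be the optional projection for $\mathcal O_t=\sigma(R_0,\dots,R_t)$. Then

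$$\|\Pi D\|_N^2\le144\beta^2\sup_s\mathbb E\Gamma_s.$$

*Proof.* Put $Z=\Pi D$ and $c_t=\mathbb E[dD_t\mid\mathcal O_t]=\mathbb E[dZ_t\mid\mathcal O_t]$. Put $C_t=\sum_{r\le t}|c_r|$, with $C_{-1}=0$ and $C=C_{H-1}$. Define $p,q\ge0$ by $p^2=\mathbb E(C\wedge1)^2$ and $q^2=\mathbb E(C-1)_+$.

Take $s_t=\frac18(C_t\wedge1)\operatorname{sign}c_t$. Since $\sum_t(C_t\wedge1)|c_t|\ge\int_0^C(z\wedge1)\,dz$,

$$\mathbb E\Gamma_s\ge\tfrac18\big(\tfrac12p^2+q^2\big)-\tfrac1{32}p^2=\tfrac1{32}p^2+\tfrac18q^2.$$

Each $s_t$ is a Borel function of $(R_0,\dots,R_t)$. It is therefore an $L^1$ limit of continuous functions with the same bound. So the right side is at most the supremum over stake rules.

To bound $Z$, split its drift. Let $c'_t=(C_t\wedge1-C_{t-1}\wedge1)\operatorname{sign}c_t$, so that $\sum_t|c'_t|=C\wedge1$. Put

$$Z'_t=-\mathbb E\Big[\sum_{r\ge t}c'_r\Bigm|\mathcal O_t\Big]=\sum_{r<t}c'_r-\mathbb E\Big[\sum_rc'_r\Bigm|\mathcal O_t\Big].$$

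The last term is a martingale, whose norm is at most $\beta p$ by (4). Applying (4) to a fair sign revealed at step $r+1$ gives $N(\mathbf 1_{t>r})\le\beta$. So the term $\sum_{r<t}c'_r$ also has norm at most $\beta p$. Thus $\|Z'\|_N\le2\beta p$.

The remainder $Z''=Z-Z'$ is adapted and bounded by $2$. Its drifts are $c_t-c'_t$, and their absolute values sum to $(C-1)_+$. Applying (4) to $Z''/2$ gives $\|Z''\|_N\le\sqrt2\beta q$. Finally, Cauchy–Schwarz gives $(2p+\sqrt2q)^2\le144(p^2/32+q^2/8)$. ∎

**Lemma A.3 (Pathwise inequality).** Let $A=(1+\rho)\alpha^2$ and $\Lambda=144(1+1/\rho)\beta^2$. For every $\tau>0$ there is a stake rule $s$ such that, for all $R,D\in[-1,1]^H$,

$$N(D)^2\le A\,N'(R+D)^2+\Lambda\Gamma_s(R,D)+\tau.$$

*Proof.* Fix a law $\mu$ of $(R,D)$ and put $e=R+D$. Since $R$ is adapted, $D=(e-\Pi e)+\Pi D$. By (3) and Lemma A.2,

$$\|D\|_N^2\le A\|e\|_{N'}^2+\Lambda\sup_s\mathbb E\Gamma_s.$$

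So the function $\Phi(\mu,s)=\mathbb E_\mu[N(D)^2-AN'(R+D)^2-\Lambda\Gamma_s]$ satisfies $\sup_\mu\inf_s\Phi\le0$.

Sion's (1958) theorem allows the supremum and infimum to be exchanged when both domains are convex, one is compact, and the function is concave–convex and separately continuous. Here the laws form a weakly compact convex set, on which $\Phi$ is affine and continuous. The stake rules form a convex set, on which $\Phi$ is convex and continuous in the uniform norm. Hence some $s$ has $\sup_\mu\Phi(\mu,s)\le\tau$. Take $\mu$ to be a point mass. ∎

*Proof of the theorem.* We have $\beta>0$, because the paths $\mathbf 1_{t\ge k}$ span $\mathbb R^H$ and $N\neq0$. In episode $i$, use Lemma A.3 with $\tau=2^{-i}\beta^2\log2$.

The function $S$ in Algorithm 1 is continuous. The choice of $x_t$ therefore ensures $S(x_t)(z-x_t)\le0$ for all $z\in[0,1]$. The next update changes the total weight by $S(x_t)\,dx_t\le0$. Weights stay positive, so $w_f\le|\mathcal F|$ at all times. Fix $f$ and write $s_t=s_t(f-x)$. Lemma A.1 gives

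$$\sum_{i\le n}\Big(\sum_ts_t\,dx_t-\max_ts_t^2\Big)\le\log|\mathcal F|.$$

Apply Lemma A.1 again, to the sequence $V$ and the stakes $-s_t$. This gives

$$\sum_{i\le n}\Big(-\sum_ts_t\,dV_t-\max_ts_t^2\Big)\le\log W_n,$$

where $W_n$ is a product of factors $1+\tilde b_t\,dV_t$ with $\tilde b_t$ known at step $t$. So $W_n$ is a positive martingale with mean one. Adding the two bounds,

$$\sum_{i\le n}\Gamma_{s^{(i)}}(f_i-x_i,\;x_i-V_i)\le\log|\mathcal F|+\log W_n.\tag{7}$$

Now sum Lemma A.3 over episodes, with $R=f-x$ and $D=x-V$. The slack terms total at most $\beta^2\log|\mathcal F|$. Jensen's inequality gives $\mathbb E\log W_n\le0$, which proves (1). Ville's inequality gives $\mathbb P(\sup_nW_n>1/\delta)\le\delta$, which proves the second claim. ∎

### A.3 Proof of Theorem 3.3

It suffices to establish (3) and (4) on finite probability spaces. To see this, take the finite filtrations generated by nested discretizations of $\Pi e$, $M$ or $Z$, and project the paths onto them. The projections converge in $L^2$ by martingale convergence. The right sides of (4) do not increase, by Jensen's inequality. Finally, approximate $e$ by simple random paths.

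**The approximation factor.** Fix a finite space with outcome $\omega$, filtration $(\mathcal O_t)$ and random path $e(\omega)$. Let $o_t$ be the atom of $\mathcal O_t$ containing $\omega$.

Independently of $\omega$, let $U_t=\frac12+\sum_{r\le t}\epsilon_r$, where the $\epsilon_r$ are independent and uniform on $[-\frac1{4H},\frac1{4H}]$. Let $G$ be Bernoulli with mean $U_{H-1}$. For small $\theta>0$, put

$$Y_t=U_t+\theta e_t,\qquad X_t=(o_t,Y_0,\dots,Y_t),\qquad g_t=\mathbb E[G\mid X_t]=Y_t-\theta\,\mathbb E[e_t\mid X_t].$$

Take $\mathcal F=\{Y,g\}$. The state consists of $X_t$ and a label $k$, drawn uniformly from $\{1,\dots,K\}$ at the start of the episode. Consider two kinds of environment.

- In environment $0$, $\omega$ is drawn independently of the label. The value is $g\in\mathcal F$.
- In the environment given by a table $T$, $\omega=T(k)$. Now $U_0,\dots,U_t$ are functions of the state, and the value is $U$.

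Draw the entries of $T$ as independent copies of $\omega$. Given that the $n$ labels are distinct, the observations have the same law as in environment $0$. Labels collide with probability at most $n^2/K$.

Let $nr_n$ be the remainder in (1), so that $r_n\to0$. In what follows, mean squares are taken in the table environment and averaged over $T$ and over the $n$ episodes. The guarantees in the two kinds of environment give

$$\|x-g\|_N^2\le r_n+\frac{n^2}{K}\max_{[-1,1]^H}N^2,\qquad\|x-U\|_N^2\le A\theta^2\|e\|_{N'}^2+r_n.$$

The quantity $\|g-U\|_N$ does not depend on $K$ or $n$. Apply the triangle inequality, let $K\to\infty$, and then let $n\to\infty$. Dividing by $\theta$,

$$\big\|(e_t-\mathbb E[e_t\mid X_t])_t\big\|_N\le\sqrt A\,\|e\|_{N'}.$$

The density of $(U_0,\dots,U_t)$ is constant on a parallelepiped, and this vector is almost surely in its interior. So almost surely, for all small $\theta$, every outcome in $o_t$ gives the same likelihood to $(Y_0,\dots,Y_t)$. Then $\mathbb E[e_t\mid X_t]=(\Pi e)_t$. Letting $\theta\to0$, bounded convergence gives (3) with constant $\sqrt A$.

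**The statistical coefficient.** Let $P\ll Q$ be episode laws on a finite space, with values $V^P$ and $V^Q$. Define these arbitrarily on null histories. We first show that

$$\mathbb E_PN(V^P-V^Q)^2\le4B\,\mathrm{KL}(P\|Q).\tag{8}$$

Take $n=Km$ episodes, each with a uniform label in $\{1,\dots,K\}$. In environment $0$, all episodes follow $Q$. In environment $k$, episodes labelled $k$ follow $P$ and the rest follow $Q$. Let $\mathcal F$ consist of the $K+1$ value functions. In each environment, the learner's expected total error is at most $b=B\log(K+1)$.

Let $E_k^Q$ and $E_k^P$ be the sums of $N(x-V^Q)^2$ and $N(x-V^P)^2$ over episodes labelled $k$. Some $k$ has $\mathbb E_0E_k^Q\le b/K$. Let $S$ be the log-likelihood ratio of environment $k$ to environment $0$. Then $\mathbb E_k[E_k^Q\mathbf 1_{S\le\log K}]\le b$ and $\mathbb E_kE_k^P\le b$. By the triangle inequality,

$$\mathbb E_k\Big[\mathbf 1_{S\le\log K}\sum_{i\text{ labelled }k}N(V_i^P-V_i^Q)^2\Big]\le4b.$$

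Fix $\tau>0$, set $K=\lceil\exp(m(\mathrm{KL}(P\|Q)+\tau))\rceil$, and let $m\to\infty$. Under environment $k$, both $S$ and the displayed sum have variance $O(m)$. After division by $m$, they converge in $L^2$ to $\mathrm{KL}(P\|Q)$ and to the left side of (8). Letting $\tau\to0$ proves (8).

*First inequality of (4).* Let the state reveal the filtration of $M$. Let $G$ be Bernoulli with mean $\frac12$ under $P$ and mean $\frac12+\theta M_{H-1}$ under $Q$. Then $V^Q-V^P=\theta M$, and $\mathrm{KL}(P\|Q)=2\theta^2\mathbb EM_{H-1}^2+O(\theta^4)$. Letting $\theta\to0$ in (8) gives $\|M\|_N^2\le8B\,\mathbb EM_{H-1}^2$.

*Second inequality of (4).* Under $P$, the state reveals $(\mathcal O_t)$ and $G=\frac12$. Write $\bar Z_t=\mathbb E[Z_{t+1}\mid\mathcal O_t]$. Let $\sigma_t\in\{\pm1\}$ be the sign of $Z_t-\bar Z_t$, chosen arbitrarily at zero. Under $Q$, a surviving episode is absorbed after step $t$ with probability

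$$q_t=\frac{Z_t-\bar Z_t}{2\sigma_t-\bar Z_t}\in[0,1),$$

and it then receives $G=(1+\sigma_t)/2$. Otherwise it moves as under $P$.

Since $(1-q_t)\bar Z_t+2\sigma_tq_t=Z_t$, backward induction gives $V_t^Q=\frac12+Z_t/4$ before absorption. Also

$$\frac1{1-q_t}=1+\frac{|Z_t-\bar Z_t|}{|2\sigma_t-Z_t|}\le e^{|Z_t-\bar Z_t|}.$$

Hence $\mathrm{KL}(P\|Q)\le\mathbb E\sum_t|Z_t-\bar Z_t|$, and (8) gives the inequality with constant $64B$. Therefore $\beta^2\le64B$. ∎

### A.4 Proofs of Theorem 3.4 and Corollary 4.1

*Theorem 3.4.* Let $\mathcal O_H$ be the full σ-field. For $1\le k\le H$, define the random path $e^{(k)}=\mathbb E[e\mid\mathcal O_k]-\mathbb E[e\mid\mathcal O_{k-1}]$. Then $e-\Pi e=\sum_kT_ke^{(k)}$.

Martingale differences are orthogonal for every fixed bilinear form. If $N(T_ku)\le aN'(u)$ for all $k$ and $u$, it follows that

$$\|e-\Pi e\|_N^2=\sum_k\|T_ke^{(k)}\|_N^2\le a^2\sum_k\|e^{(k)}\|_{N'}^2\le a^2\|e\|_{N'}^2.$$

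Conversely, take $e=\xi u$, where $\xi$ is a fair sign revealed at step $k$. Then $e-\Pi e=\xi T_ku$. ∎

*Corollary 4.1.* Allow $\gamma\in(0,1]$. The value errors are $v_t=\gamma^{-t}u_t$, and this rescaling commutes with $T_k$. The advantage errors are $a_t=\sum_{j\ge0}(\gamma\lambda)^j(\gamma v_{t+j+1}-v_{t+j})$. The map $v\mapsto a$ is a bijection, with inverse

$$-v_t=a_t+(1-\lambda)\sum_{j\ge1}\gamma^ja_{t+j}.$$

Let $a'$ be the advantage errors of $T_ku$. Then $a'_t=0$ for $t\ge k$, and $a'_{k-1}=-v_{k-1}$. The TD errors before step $k-1$ are unchanged. Hence, for $t<k$,

$$a'_t=a_t+(\gamma\lambda)^{k-1-t}h_\lambda,\qquad h_\lambda:=-v_{k-1}-a_{k-1}=(1-\lambda)\sum_{j=1}^{H-k}\gamma^ja_{k-1+j}.\tag{9}$$

On an orthogonal direct sum, the map $(a,b)\mapsto a+w\langle z,b\rangle$ has squared norm $1+|w|^2|z|^2$.

Take $\gamma=1$ and the weights of (2). The vector $(\lambda^{k-1-t})_{t<k}$ has norm one. The functional $h_\lambda$ has squared norm $(H-k)(1-\lambda)/(1+\lambda)$. The maximum is at $k=1$, which gives the first formula.

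With Euclidean weights and $\gamma<1$, the squared norm of $T_k$ is

$$1+(1-\lambda)^2\sum_{j=0}^{k-1}(\gamma\lambda)^{2j}\sum_{j=1}^{H-k}\gamma^{2j}.$$

Its maximum over $k$ tends to $1+\gamma^2(1-\lambda)^2/((1-\gamma^2)(1-\gamma^2\lambda^2))$, which equals the stated limit.

For $\beta$, use the last form in (6). The trace $y_t$ is a convex combination of $u_0,\dots,u_t$. If $|Z_t|\le1$, then $\|Z\|_{N_\lambda}^2\le2\,\mathbb E\sum_t|\mathbb E[dZ_t\mid\mathcal O_t]|$. For a martingale, $\|M\|_{N_\lambda}^2\le2\,\mathbb E[y_{H-1}M_{H-1}]\le2\,\mathbb EM_{H-1}^2$. The constant martingale shows that $\beta\ge1$. ∎

### A.5 Proof of Corollary 4.2

Fix $u$ and $k$, and write $L^\lambda$ to show the dependence on $\lambda$. By (9),

$$\big|N_\lambda(T_ku)-|h_\lambda|\big|\le N_\lambda(u).\tag{10}$$

Comparing coefficients of $du$ gives

$$h_\lambda-h_\mu=L^\mu_{k-1}(u)-L^\lambda_{k-1}(u)=(\mu-\lambda)\sum_{r\ge0}\mu^rL^\lambda_{k+r}(u).$$

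By Cauchy–Schwarz, $|h_{\lambda_j}-h_{\lambda_{j+1}}|\le N_{\lambda_j}(u)$. Also $|h_{\lambda_J}|\le N_{\lambda_J}(u)$, because $H(1-\lambda_J)\le1$. Telescoping gives $|h_{\lambda_j}|\le\sqrt{J+1}\,N_{\rm all}(u)$ for every $j$. Then (10) gives $N_{\rm all}(T_ku)\le(J+2)N_{\rm all}(u)$. The bound on $\beta$ follows by summing over $j$.

For the lower bound we may take $H$ large, since $\alpha\ge1$. Let $m=\lfloor(H-1)/2\rfloor$. Set $du_{m+r}=-1/r$ for $0<|r|\le m$, and set the other increments to zero. By (6), $N_\lambda(u)^2$ is the average of $|\sum_t du_te^{it\omega}|^2$ against the Poisson kernel. The sums $\sum_{r=1}^m\sin(r\omega)/r$ are uniformly bounded, so $N_\lambda(u)=O(1)$.

For $k=m+1$,

$$|h_{\lambda_j}|=\sum_{r=1}^m\frac{1-\lambda_j^r}r\ge\log m-j\log2.$$

Using (10) for $j\le J/2$ gives $N_{\rm all}(T_ku)^2\ge c'\log^3H$, whereas $N_{\rm all}(u)^2=O(\log H)$.

For the maximum norm, Doob's inequality gives $\|\Pi e\|_N\le2\|e\|_N$, so $\alpha\le3$. It also gives the first part of (4) with $\beta=2$. For the second part, let $C=\sum_t|\mathbb E[dZ_t\mid\mathcal O_t]|$. Then $|Z_t|\le\mathbb E[C\mid\mathcal O_t]$, so $z\,\mathbb P(\max_t|Z_t|\ge z)\le\mathbb EC$. Integrating over $z\in(0,1]$ gives $\|Z\|_N^2\le2\,\mathbb EC$. ∎

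### A.6 Proof of Proposition 4.3

Fix paths $R,D$ and put $e=R+D$. Write $\sigma_t=32s_t$ and $y^*=\max_t|y_t|$. Let $(y,p)$ and $(\tilde y,\tilde p)$ be the sequences of Appendix A.1 for $R$ and $e$. Then $|\sigma_t|\le2y^*$, and $|\sigma_t-\sigma_{t-1}|\le2(1-\lambda)|p_t|$ for $t\ge1$.

Let $m_t=\max(0,y_0,\dots,y_t)$ and $m_{-1}=0$. Whenever $m_t$ increases, $p_t\ge0$, and so $R_t\ge y_t=m_t$. Thus

$$-\sum_tm_t\,dR_t=\sum_t(m_t-m_{t-1})R_t\ge\tfrac12m_{H-1}^2.$$

The running minimum is symmetric. Together with (6), this gives

$$-\sum_t\sigma_t\,dR_t\ge\tfrac12\big(N_\lambda(R)^2+y^{*2}\big).$$

Regard $\tilde y$ as a path, so that $\tilde y_H=0$. By (6) and Cauchy–Schwarz,

$$\sum_t|d\tilde y_t|=|\tilde p_H|+(1-\lambda)\sum_t|\tilde p_t|\le\alpha N_\lambda(e).$$

For $t<H$ we have $e_t=\tilde y_t+\lambda\tilde p_t$. Summing the $\tilde p$ term by parts,

$$\Big|\sum_t\sigma_t\,de_t\Big|\le2y^*\alpha N_\lambda(e)+2\lambda(1-\lambda)\sum_t|p_t\tilde p_t|\le\big(2\alpha y^*+N_\lambda(R)\big)N_\lambda(e).$$

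Since $D=e-R$ and $\alpha\ge1$, these bounds give

$$\sum_t\sigma_t\,dD_t\ge\tfrac14\big(N_\lambda(R)^2+y^{*2}\big)-5\alpha^2N_\lambda(e)^2.$$

The penalty in $\Gamma_s$ is at most $y^{*2}/128$. Hence $N_\lambda(R)^2\le128\Gamma_s+20\alpha^2N_\lambda(e)^2$, and so $N_\lambda(D)^2\le256\Gamma_s+42\alpha^2N_\lambda(e)^2$. Sum over episodes and apply (7), which holds for any stake rules. ∎

### A.7 Proof of Theorem 4.4

**(a)** Let $G=V_t=\frac12$. Take $f_t=\frac12+\frac12(1-t/H)$ and $g_t=\frac12+\frac14(-1)^t$. The Monte Carlo loss of $f$ is at least $H/12$, and that of $g$ is $H/16$. So $g$ is selected.

By (6), $N_\lambda(f-V)^2\le(1+\lambda)/(4(1-\lambda)H)$. For $u=g-V$, write $L_t(u)=-u_t+(1-\lambda)\sum_{j\ge0}\lambda^ju_{t+1+j}$. The alternating sum is zero or has the sign of $-u_t$, so $|L_t(u)|\ge\frac14$. Therefore $N_\lambda(g-V)^2\ge(1-\lambda^2)H/16$. The ratio is at least $(1-\lambda)^2H^2/4$.

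**(b)** We build a cycle of critics along which the expected loss cannot increase at every step.

Let $h=\lceil1/(1-\lambda)\rceil$ and $m=\max(1,\lfloor H/h\rfloor)$, so that $(1-\lambda)H/4\le m\le H$. Put $\theta=\sqrt{m/n}\le\frac18$. Let $t_j=jh$ for $j<m$, and $t_m=H$. For signs $\xi,\zeta$, define

$$f^j_t(\xi,\zeta)=\tfrac12+\theta\sqrt{j/m}\,\xi+\theta\zeta\mathbf 1_{t\ge t_j},\qquad\mu_j(\xi,\zeta)=\tfrac12+\theta\sqrt{j/m}\,\xi+\theta\zeta.$$

Let $\ell_j$ be the expected loss of $f^j$ when $\xi,\zeta$ are independent fair signs and $G$ is Bernoulli with mean $\mu_j$. The laws of $(f^0,G)$ and $(f^m,G)$ coincide. So $\ell_0=\ell_m$, and some $j<m$ has $\ell_{j+1}\le\ell_j$.

Take fair signs $\xi,\xi'$ with correlation $\sqrt{j/(j+1)}$, both revealed at step $0$. Take an independent fair sign $\zeta$, revealed at step $t_j$. The class consists of $f=f^j(\xi,\zeta)$ and $g=f^{j+1}(\xi',\zeta)$.

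Under the true law $P$, $G$ is Bernoulli with mean $\mu_j(\xi,\zeta)$, so $V=f$. Under an auxiliary law $Q$, its mean is $\mu_{j+1}(\xi',\zeta)$. Since $\mathbb E_Q[G\mid\xi,\zeta]=\mu_j(\xi,\zeta)$, the variable $X=\ell(g)-\ell(f)$ has $\mathbb E_QX=\ell_{j+1}-\ell_j\le0$.

Let $\mathcal E=\{\sum_{i\le n}X_i\le0\}$. If $X$ is constant, then $Q^n(\mathcal E)=1$. Otherwise let $S$ be the centered sum under $Q^n$. Each of the 16 outcomes has $Q$-probability at least $1/(64m)$, so $X$ has kurtosis at most $64m\le n$. Hence $\mathbb ES^4\le4(\mathbb ES^2)^2$. Hölder's inequality gives $\mathbb E|S|\ge\frac12(\mathbb ES^2)^{1/2}$. Cauchy–Schwarz gives $\frac12\mathbb E|S|\le(Q^n(S<0)\,\mathbb ES^2)^{1/2}$. Thus $Q^n(\mathcal E)\ge1/16$.

The two Bernoulli means lie in $[\frac14,\frac34]$, and their mean squared difference is $\theta^2/m=1/n$. So $\chi^2(Q\|P)\le16/(3n)$. By Cauchy–Schwarz, $P^n(\mathcal E)\ge e^{-16/3}/256$. On $\mathcal E$, the rule selects $g$ with probability at least $\frac12$.

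Finally, $g-f$ is the sum of $-\theta\zeta\mathbf 1_{t_j\le t<t_{j+1}}$ and a path independent of $\zeta$. By (6), the indicator has squared norm $1$ if $j=0$, and at least $2-2\lambda^h\ge1$ otherwise. Therefore $\|g-V\|_{N_\lambda}^2\ge\theta^2\ge(1-\lambda)H/(4n)$. ∎
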